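# Global saturated control without velocity measurements for uncertain robots with arbitrarily flexible joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-point regulation of $n$-link robots with flexible revolute joints, under gravity and constant loads. The torques are saturated, only positions are measured, and the parameters are only known to lie in a compact set. Assume that the net load and the torque needed at the target lie strictly within the torque limits. We prove that a single switching controller globally stabilizes all these robots, with local exponential stability, if and only if each of them can approach the target in open loop from every rest state. Neither natural damping nor a relation between stiffness and gravity is required. The condition holds for frictionless robots. It also holds when the motors can hold every pose with some margin, and then the controller is explicit and switches at most three times. If, in this last case, stiffness also dominates gravity, a smooth controller suffices.

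**Keywords.** Flexible joints, port-Hamiltonian systems, saturation, output feedback, global stabilization.

## 1 Introduction

The motors of a flexible-joint robot act on the links only through springs. A passive controller attached to the motors can remove energy with small torques and without velocity sensors. It cannot, however, create an energy minimum at a pose where gravity overcomes the springs, and unknown loads displace the minimum that it does create.

Wesselink, Borja and Scherpen [1, Proposition 2] give a saturated position-feedback controller that preserves the port-Hamiltonian (pH) structure and asymptotically stabilizes a two-link planar robot. Their model has no gravity or loads, and their gain condition requires positive damping in every link and motor. Their integral-like extension [1, Proposition 3] is local and assumes that the linearization is Hurwitz.

Gravity is treated in several other works. The PD regulator of [3] is global, as are its velocity-free [4] and saturated velocity-free [5] versions. These need the exact gravity torque at the target, and a stiffness that dominates the gradient of gravity. The generalization of [1] in [6] also needs a stiffness condition, see Remark 2. That condition is avoided in [7] by cancelling gravity, using the exact model, the full state and unbounded torques.

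Global integral action is obtained in [8] for rigid robots with saturation and position feedback, and in [9] for flexible joints from motor positions. The closest robust result is [10], which treats flexible joints with saturation, disturbances and uncertain parameters.

These works give sufficient conditions for particular control laws. Our main contribution, Proposition 2, is a necessary and sufficient condition, valid when the net load and the torque at the target are strictly within the limits. To our knowledge, it is also the first global result with saturated position feedback that covers arbitrarily soft joints under gravity. The controller has the following properties:

- It respects the torque limits and measures only positions.
- It allows any number of links, any positive stiffness and any viscous damping, including none.
- It regulates the links exactly, although inertia, stiffness, damping, gravity and loads are only known to lie in a compact set.
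- Its stability estimate is global and uniform over that set.

Section 2 describes the model and the assumptions. Section 3 presents two preliminary controllers, the main result, and a smooth alternative that covers the robot of [1]. Section 4 discusses the limitations.

**Notation.** The Euclidean norm is $|\cdot|$, and $|y|_A^2:=y^\top Ay$. The $i$-th unit vector is $e_i$. *Periodic* means $2\pi$-periodic in each coordinate. The letter $c$ denotes positive constants that may change from line to line and do not depend on the uncertain parameters.

## 2 Model and problem setting

Let $q=(q_l,q_m)\in\mathbb R^{2n}$ be the link and motor angles, $p=(p_l,p_m)$ their momenta, and $x=(q,p)$. We use the model of [2] in pH form,

$$
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH-D\nabla_pH+\begin{bmatrix}0\\ u\end{bmatrix},\qquad D=\mathrm{diag}\{D_l,D_m\},\tag{1}
$$

$$
H=\tfrac12|p_l|^2_{M_l^{-1}(q_l)}+\tfrac12|p_m|^2_{M_m^{-1}}+\tfrac12|q_l-q_m|_{K_s}^2+V(q_l)-d_l^\top q_l-d_m^\top q_m .
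$$

The link inertia $M_l>0$ and the gravitational potential $V$ are smooth and periodic. The constant matrices $M_m,K_s>0$ are diagonal, $D_l,D_m\ge0$ are constant, and $d_l,d_m\in\mathbb R^n$ are constant loads. All these data depend smoothly on an unknown parameter vector $\theta$ in a known compact set $\Theta$. The robot of [1] has $n=2$, $V=0$, $d_l=d_m=0$ and $D>0$.

With $g:=\nabla V-d_l$, system (1) reads

$$
M_l(q_l)\ddot q_l+C(q_l,\dot q_l)+D_l\dot q_l+g(q_l)=K_s(q_m-q_l),\tag{2}
$$

$$
M_m\ddot q_m+D_m\dot q_m+K_s(q_m-q_l)=u+d_m,\tag{3}
$$

where $C$ is quadratic in $\dot q_l$. Let $d:=d_l+d_m$ be the net load. The rest state with link position $r$, and the torque that holds it, are

$$
X(r):=\big(r,\ r+K_s^{-1}g(r),\ 0,\ 0\big),\qquad h(r):=\nabla V(r)-d .
$$

An input is *admissible* if it is measurable with values in $\mathcal U:=\prod_{i=1}^n[-\bar u_i,\bar u_i]$, where $\bar u_i>0$. We write $\mathrm{sat}$ for the projection onto $\mathcal U$.

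Two facts are used throughout. First, adding the same vector of $2\pi\mathbb Z^n$ to $q_l$ and $q_m$ maps solutions to solutions. We call this a *translation*. Second, let $E$ be one plus the kinetic and elastic energies. For admissible inputs,

$$
|\dot E|=\big|-\dot q^\top D\dot q-g^\top\dot q_l+(u+d_m)^\top\dot q_m\big|\le cE.\tag{4}
$$

Hence solutions exist for all time. On bounded time intervals they are bounded, uniformly in the input, in $\theta$ and in bounded initial states.

### Problem setting

Given $q_*\in\mathbb R^n$, we seek one controller that measures only $q$, produces admissible inputs, and globally stabilizes $x_*:=X(q_*)$ for every $\theta\in\Theta$. Neither the motor position in $x_*$ nor the torque $h(q_*)$ is known.

Each statement below specifies which of the following conditions it uses. They are understood to hold for all $\theta\in\Theta$.

- **A1** (feasible target). $d\in\operatorname{int}\mathcal U$ and $h(q_*)\in\operatorname{int}\mathcal U$.
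- **A2** (reachable target). From every rest state $X(r)$, admissible inputs can bring the state arbitrarily close to $x_*$. These inputs may depend on $r$ and $\theta$.
- **A3** (every pose can be held). $h(r)\in\operatorname{int}\mathcal U$ for all $r$.
- **A4** (stiffness dominates gravity). $K_s+\nabla^2V(r)>0$ for all $r$.

The mean of $h$ over $[0,2\pi]^n$ is $-d$, so A3 implies A1. The robot of [1] satisfies A3 and A4 for all torque limits.

## 3 Control design

We first give a passive controller that stops the robot, a controller that holds it near a given pose, and a test that recognizes rest from positions. The main result combines the three. The last subsection avoids switching under A3 and A4.

### 3.1 Preliminary controllers

The first controller is the motor part of the law in [1], with a movable set point $w$. Its analysis follows [5, 6] and is included for completeness.

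**Proposition 1.** *Let $\beta>0$, $z:=q_m-w+x_c$ and $\Phi(z):=\sum_i(\bar u_i/\beta)\ln\cosh(\beta z_i)$. Consider (1) in closed loop with*

$$
u=-\nabla\Phi(z),\qquad \dot x_c=u-\beta x_c.\tag{5}
$$

*Then:*

*(i) $u\in\operatorname{int}\mathcal U$.*

*(ii) The closed loop is pH, with Hamiltonian $H_w:=H+\Phi(z)+\frac\beta2|x_c|^2$ and*

$$
\dot H_w=-\dot q^\top D\dot q-|\dot x_c|^2+u^\top\dot w.\tag{6}
$$

*(iii) If $d\in\operatorname{int}\mathcal U$ and $w$ is constant, then $H_w$ is radially unbounded and every solution approaches the set of equilibria. In particular, $\dot q\to0$.*

*Proof.* Item (i) holds because $u_i=-\bar u_i\tanh(\beta z_i)$. The closed loop is

$$
\dot q=\nabla_pH_w,\qquad \dot p=-\nabla_qH_w-D\nabla_pH_w,\qquad \dot x_c=-\nabla_{x_c}H_w,
$$

and $\nabla_wH_w=u$. This gives (ii).

For (iii), substitute $q_m=z+w-x_c$ to obtain

$$
W:=H_w+d^\top w=E-1+V(q_l)+d_l^\top(q_m-q_l)+\Phi(z)-d^\top z+\tfrac\beta2|x_c|^2+d^\top x_c.\tag{7}
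$$

Here $V$ is bounded, $\Phi(z)\ge\sum_i\bar u_i|z_i|-c$ and $|d_i|<\bar u_i$. Thus $W$ is radially unbounded in $(p,q_m-q_l,z,x_c)$, and solutions are bounded.

Along a solution with $\dot H_w\equiv0$, the state $x_c$ is constant. Then $u=\beta x_c$, $z$ and $q_m$ are constant, and so is $q_l$ by (3). LaSalle's principle [11] completes the proof. $\square$

The second controller feeds the link error through four lead filters and an integrator. Its states are $f=(f_1,\dots,f_4)\in\mathbb R^{4n}$ and $v\in\mathbb R^n$. For a reference $r$ and a gain $k>0$, set $\nu_0:=q_l-r$ and

$$
\begin{aligned}
\dot f_j&=k^2(\nu_{j-1}-f_j), & \nu_j&=f_j+k^2(\nu_{j-1}-f_j),\quad j=1,\dots,4,\\
\dot v&=-k\nu_4, & u&=\mathrm{sat}(v).
\end{aligned}\tag{8}
$$

Define the error $\zeta_r:=(x-X(r),\,f,\,v-h(r))$. The next lemma combines a classical high-gain argument with the usual analysis of slowly varying systems [11, Chapter 9].

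**Lemma 1.** *Assume A1 and let $\mathcal R=q_*+2\pi\mathbb Z^n$, or assume A3 and let $\mathcal R=\mathbb R^n$. For every sufficiently large $k$ there are $\rho,a>0$ and $c_1\ge1$, independent of $\theta$, with the following property. If $r(t)\in\mathcal R$ is $C^1$, $|\dot r|\le\mu\le\rho$ and $|\zeta_r(0)|\le\rho$, then the solution of (1), (8) satisfies*

$$
|\zeta_r(t)|\le c_1\big(e^{-at}|\zeta_r(0)|+\mu\big).\tag{9}
$$

*Proof.* For small $\zeta_r$ the saturation is inactive. Hence

$$
\dot\zeta_r=A(r,\theta)\zeta_r+O(|\zeta_r|^2)+O(|\dot r|),
$$

uniformly in $r\in\mathcal R$ and $\theta$. We show that $A$ is Hurwitz for all $(r,\theta)$ when $k$ is large.

Eliminating $q_m$ from the linearization of (2), (3) gives $\delta u=P(s)\,\delta q_l$, where

$$
P(s)=(M_ms^2+D_ms+K_s)K_s^{-1}\big(M_l(r)s^2+D_ls+\nabla^2V(r)+K_s\big)-K_s .
$$

The leading coefficient $(M_mK_s^{-1})M_l(r)$ is a product of two positive definite matrices. Its eigenvalues therefore lie in a fixed compact interval $J\subset(0,\infty)$.

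Let $s$ be an eigenvalue of $A$ with $\operatorname{Re}s\ge0$. The component $\delta q_l$ of an eigenvector is nonzero, since otherwise (2), (3) and (8) force all components to vanish. Moreover,

$$
sP(s)\,\delta q_l=-k\Big(\frac{1+s}{1+s/k^2}\Big)^4\delta q_l .
$$

Thus $s\neq0$, and

$$
\tau:=-\frac{k}{s(1+s/k^2)^4}
$$

is an eigenvalue of $P(s)/(1+s)^4$. This matrix is uniformly bounded on $\operatorname{Re}s\ge0$. It tends uniformly to the leading coefficient of $P$ as $|s|\to\infty$.

Suppose that such eigenvalues $s$ exist along a sequence $k\to\infty$. If $|s|\le k^2$, then $|\tau|\ge k/(16|s|)$. Since $\tau$ is bounded, it follows that $|s|\to\infty$. Along a subsequence, therefore, $\tau\to\tau_\infty\in J$. Since $|1+s/k^2|\ge1$, we have $|s|\le k/|\tau|$, so $s/k^2\to0$. Consequently $s/k\to-1/\tau_\infty<0$, a contradiction.

Fix a large $k$ and solve $A^\top S+SA=-I$. By periodicity and compactness, $S$, $S^{-1}$ and $\partial S/\partial r$ are bounded. For small $\zeta_r$, the function $L=\zeta_r^\top S\zeta_r$ then satisfies $\dot L\le-2aL+c\mu\sqrt L$ for some $a>0$. If $\rho$ is small, the comparison lemma keeps the solution in this region and gives (9). $\square$

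To combine these controllers we must detect, from positions alone, that the robot is nearly at rest. The difficulty is that no bound on the velocities is available beforehand.

**Lemma 2.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all $\theta\in\Theta$, all $r\in\mathbb R^n$, and all solutions with admissible input on an interval $I$ of length one,*

$$
\int_I|q_l-r|^2dt\le\gamma\quad\Longrightarrow\quad\max_I|x-X(r)|\le\varepsilon\ \text{ and }\ \Big|\int_Iu\,dt-h(r)\Big|\le\varepsilon.
$$

*Proof.* Let $\lambda(t):=|\dot q_l|+|q_m-q_l|^{1/2}+|\dot q_m|^{1/3}$. We claim that there are $\lambda_0\ge2$ and $c_0>0$ such that, for all $r$, all $\theta$ and all solutions,

$$
\lambda(t)\ge\lambda_0\quad\Longrightarrow\quad\int_t^{t+1/\lambda(t)}|q_l(t')-r|^2dt'\ge\frac{c_0}{\lambda(t)}.\tag{10}
$$

Otherwise there is a sequence of counterexamples with $t=0$, $\lambda:=\lambda(0)\to\infty$ and $\lambda\int_0^{1/\lambda}|q_l-r|^2\to0$. By translation we may take $q_l(0)$ bounded. The functions $Q(s):=q_l(s/\lambda)$ and $Z(s):=\lambda^{-2}q_m(s/\lambda)$ satisfy

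$$
\begin{aligned}
M_l(Q)Q''+C(Q,Q')&=K_sZ-\lambda^{-1}D_lQ'-\lambda^{-2}\big(K_sQ+g(Q)\big),\\
M_mZ''&=-\lambda^{-1}D_mZ'-\lambda^{-2}K_sZ+\lambda^{-4}(K_sQ+u+d_m).
\end{aligned}
$$

Their initial data are bounded. Pass to a subsequence along which these data and $\theta$ converge. The limit problem is

$$
M_l(Q)Q''+C(Q,Q')=K_sZ,\qquad Z''=0,\qquad |Q'(0)|+|Z(0)|^{1/2}+|Z'(0)|^{1/3}=1 .
$$

Its solution exists on $[0,1]$, because the square root of the link kinetic energy grows at a rate of at most $c|Z|$. By continuous dependence, the subsequence converges to it uniformly. Since $\int_0^1|Q-r|^2\to0$, the limit $Q$ is constant. Then $Z\equiv0$, which contradicts the normalization. This proves (10).

Now suppose that the lemma fails for some $\varepsilon$. Take counterexamples on $I=[0,1]$ with $\int_I|q_l-r|^2\to0$. After translations and passing to a subsequence, $r$ and $\theta$ converge.

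If $E$ were unbounded along this sequence, (4) would give a subsequence with $\min_I\lambda\to\infty$. Set $t_0=0$ and $t_{j+1}=t_j+1/\lambda(t_j)$. The intervals $[t_j,t_{j+1}]$ contained in $I$ cover at least half of $I$. Summing (10) over them gives $\int_I|q_l-r|^2\ge c_0/2$, a contradiction.

Hence the solutions are uniformly bounded and uniformly Lipschitz, and a subsequence converges uniformly. The limit has $q_l\equiv r$. It satisfies $\dot q=\nabla_pH$ and the link equation, since these do not contain $u$. It therefore equals $X(r)$. Integrating (3) gives $\int_Iu\to h(r)$. Both conclusions thus hold eventually, a contradiction. $\square$

### 3.2 Saturated control for arbitrary joint stiffness

Switching between a local and a global output feedback is studied in [12]. Here the passive controller need not bring the robot near the target, so a third mode is required. The controller starts in *Hold*, with arbitrary $(f,v)$. Time spent in *Hold* or *Brake* is divided into consecutive windows $I$ of length one. States not in use are kept constant.

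- **Hold.** Apply (8) with $r=q_*$. At the end of each window, switch to *Brake* if
$$
\int_I|q_l-q_*|^2dt+|f|+\Big|v-\int_Iu\,dt\Big|>\gamma_h.\tag{11}
$$
- **Brake.** On entry set $x_c=0$, and apply (5) with $w=q_*$ and $\beta=1$. Let $r_0$ be the value of $q_l$ at the start of the current window. At its end, switch to *Transfer* if
$$
\int_I|q_l-r_0|^2dt<\gamma_b.\tag{12}
$$
- **Transfer.** Perform a manoeuvre of finite duration. Then switch to *Hold*, keeping the final value of $(f,v)$.

The simplest manoeuvre is the *straight transfer*. It sets $f=0$ and $v=\int_Iu\,dt$, where $I$ is the last window. It then applies (8) while $r$ moves along the segment from $r_0$ to $q_*$ at speed $\mu>0$.

Write $\zeta:=\zeta_{q_*}$. We say that the controller *globally stabilizes the family* if there is $a>0$ and, for each $R>0$, a constant $C_R$ such that

$$
|\zeta(t)|\le C_R\,e^{-at}|\zeta(0)|\qquad\text{for all }t\ge0,\ \theta\in\Theta,\ |\zeta(0)|\le R.\tag{13}
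$$

This estimate includes Lyapunov stability, global convergence and local exponential stability.

**Proposition 2.** *Consider system (1) under A1. Then:*

*(i) If A3 holds, the controller with the straight transfer globally stabilizes the family and switches at most three times. It suffices to take $k$ large, then $\gamma_h$ small, and then $\gamma_b$ and $\mu$ small.*

*(ii) If A2 holds, the constants and the Transfer mode can be chosen so that the controller globally stabilizes the family. It measures only $q$, its input is admissible, and its number of switches is bounded independently of $\theta$ and the initial state. If A2 fails, no controller with admissible inputs makes $x_*$ globally attractive for all $\theta\in\Theta$, even if it knows $x$ and $\theta$.*

*(iii) If $D=0$ for all $\theta\in\Theta$, then A2 holds.*

*Proof.* We first reduce (13) to a bound on the number of transfers. Fix $k,\rho,a,c_1$ as in Lemma 1. By Lemma 2, for small $\gamma_h$, any *Hold* window that does not trigger (11) ends with $|\zeta|\le\rho$.

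Next, $|u-h(q_*)|\le|v-h(q_*)|$ in *Hold*. So, by (9), there is $\rho_1\in(0,\rho]$ with the following property. If a *Hold* window starts with $|\zeta|\le\rho_1$, then (11) is never triggered again, and $\zeta$ decays as in (9) with $\mu=0$. We call this event *capture*.

Each *Hold* phase ends, or leads to capture, within a fixed time. Indeed, if it continues after its first window, then (9) applies from that instant.

Each *Brake* phase ends, because $\dot q\to0$ by Proposition 1. Inequality (12) is strict. By continuous dependence and compactness, the duration of the phase is therefore bounded over $\Theta$ and over bounded sets of entering states. For both kinds of transfer used below, the duration and the reference $r$ are bounded when $r_0$ is bounded.

Suppose now that capture always occurs after at most $N$ transfers. Apply (4) to the finitely many phases before capture. For $|\zeta(0)|\le R$, the capture time and the values of $x$ until then are bounded in terms of $R$. The same holds for $(f,v)$, which obeys linear equations with bounded inputs and bounded resets. Hence $|\zeta(t)|\le C_R'e^{-at}$. This gives (13) when $|\zeta(0)|>\rho_1$. When $|\zeta(0)|\le\rho_1$, capture is immediate and (13) follows from (9). It remains to find $N$.

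*Item (i).* Take $\mu\le\rho_1/(2c_1)$. By Lemma 2, for small $\gamma_b$, the straight transfer starts with $|\zeta_{r_0}|\le\rho_1/(2c_1)$. By (9) it ends with $|\zeta|\le\rho_1$. Thus $N=1$, and there are at most three switches.

*Item (ii).* If a controller makes $x_*$ globally attractive, the inputs that it generates verify A2. This proves necessity.

For sufficiency, fix $(\hat r,\hat\theta)\in[0,2\pi]^n\times\Theta$, and let $\hat v$ be the value of $h(q_*)$ for $\hat\theta$. By A2 and translation, the robot $\hat\theta$ has $2n+1$ admissible inputs of finite duration as follows. One leads from $X(\hat r)$ to within $\rho/2$ of $X(q_*)$. The others lead from $X(q_*)$ to within $\rho/2$ of the points $X(q_*\pm2\pi e_i)$.

A *move* consists of three operations: apply one of these inputs, set $(f,v)=(0,\hat v)$, and apply (8) for a time $T$. The reference $r$ is the link position of the destination.

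By continuous dependence, there is $b\in(0,\rho_1]$ with the following property. Suppose that $|\theta-\hat\theta|<b$, and that a move starts within $b$ of its nominal starting point, evaluated for $\theta$. Then $|\zeta_r|\le\rho$ when (8) is engaged. Choose $T$ with $c_1\rho e^{-aT}\le b$. By (9), the move ends with $|\zeta_r|\le b$. The same holds for translated moves, so moves can be concatenated.

The *plan* associated with $(\hat r,\hat\theta)$ is the following transfer. Write $r_0=r_0'+2\pi m$, with $r_0'\in[0,2\pi)^n$ and $m\in\mathbb Z^n$. Perform the first move, with destination $q_*+2\pi m$. Then perform $\sum_i|m_i|$ further moves, which bring the destination to $q_*$. This plan ends in capture whenever

$$
|\theta-\hat\theta|<b\quad\text{and it starts with}\quad|x-X(\hat r+2\pi m)|\le b.\tag{14}
$$

Let $\ell$ be a Lipschitz constant of $X$, valid for all $\theta$. The open sets

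$$
\{(r,\theta):\ |r-\hat r|<b/(2\ell),\ |\theta-\hat\theta|<b\}
$$

cover $[0,2\pi]^n\times\Theta$. Select a finite subcover $O_1,\dots,O_{N_1}$, with its plans and its numbers $b_j$. Partition $[0,2\pi)^n$ into $N_2$ cells, each of diameter less than a Lebesgue number of this cover. By Lemma 2, choose $\gamma_b$ so that *Brake* always ends with $|x-X(r_0)|\le\frac12\min_jb_j$.

For the true $\theta$ and any cell $B$, the set $B\times\{\theta\}$ lies in some $O_j$. Plan $j$ then satisfies (14) whenever $r_0'\in B$. Since $j$ is unknown, give each cell its own counter modulo $N_1$, with any initial value. The Transfer mode runs the plan indicated by the counter of the cell containing $r_0'$, and advances that counter. No cell can be used more than $N_1$ times. Hence $N\le N_1N_2$.

*Item (iii).* We use the following standard theorem [13, Chapter 8]. Consider a smooth control-affine system on a connected manifold, with inputs in a neighbourhood of zero. If it satisfies the Lie algebra rank condition everywhere and the recurrent points of its drift are dense, then it is controllable with piecewise constant inputs.

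Fix $\theta$ and write $u=-d+\tilde u$. By A1, $\tilde u$ ranges over a neighbourhood of zero. The drift is Hamiltonian, with energy

$$
H+d^\top q_m=E-1+V(q_l)+d_l^\top(q_m-q_l).
$$

This function is invariant under translations, and its sublevel sets in the quotient $\mathcal M$ of $\mathbb R^{4n}$ by translations are compact. By Poincaré's recurrence theorem, recurrent points are dense in $\mathcal M$.

By (2), the variables $(q_l,\dot q_l,\ddot q_l,q_l^{(3)})$ are global coordinates on $\mathbb R^{4n}$. The input enters $q_l^{(4)}$ through the invertible matrix $M_l^{-1}K_sM_m^{-1}$, as in [2]. Thus the rank condition holds, and the system is controllable on $\mathcal M$.

It remains to control the number of turns. Write $x\to x'$ if $x'$ is reachable from $x$ in $\mathbb R^{4n}$. Define

$$
x^m:=X(q_*+2\pi m),\qquad G(x):=\{m\in\mathbb Z^n:x\to x^m\}.
$$

Each $G(x)$ is nonempty. The set $G_*:=G(x_*)$ contains $0$ and, by translation, is closed under addition. Since $D=0$, reversing time in $q$ and $u$ maps solutions to solutions. So $x_*\to x^m$ implies $x^m\to x_*$, and hence $x_*\to x^{-m}$. Thus $G_*$ is a group.

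For any $x$, controllability on $\mathcal M$ gives $m_0$ with $x^{m_0}\to x$. Then $G(x)\subset m_0+G_*$. Also $G(x)+G_*\subset G(x)$, so $G(x)$ is a coset of $G_*$. If $x\to x'$, then $G(x')\subset G(x)$, so these two cosets are equal.

By the Chow–Rashevskii theorem [13, Chapter 5], any two states are joined by finitely many trajectories followed forward or backward. Hence $G(x)=G_*$ for all $x$. Since $0\in G_*$, every state can be steered to $x_*$. $\square$

**Remark 1.** Averaging (3) along a solution that converges to $x_*$ shows that $h(q_*)\in\mathcal U$ is necessary. For frictionless robots without loads, the problem is therefore settled except in the boundary case. It is solvable if $|\partial_iV(q_*)|<\bar u_i$ for all $i$ and $\theta$, and unsolvable if one of these inequalities is strictly reversed. The gravity torque at other poses plays no role.

With friction, A2 can fail. Take $n=1$, $V=-\cos q_l$, no loads, $D>0$ and $q_*=\pi$. Then A1 holds for every $\bar u_1>0$. But $X(0)$ is exponentially stable for $u=0$, so sufficiently small inputs cannot take the robot far from it.

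**Remark 2.** If $K_s+\nabla^2V(q_*)$ has a negative eigenvalue, then $x_*$ does not minimize $H$ locally with respect to $q_l$. No added function of $q_m$ and the controller states can change this. Such targets are outside the scope of [3–6], whereas Proposition 2 covers them.

**Remark 3.** Searching through candidate controllers goes back to [14, 15]. In item (ii), a failed plan changes the pose from which the next one starts, which is why each cell has its own counter. Controllability and observability are known to yield abstract regulation [16] and semiglobal practical stabilization [17] for general classes of known systems. Estimate (13) is global, exact and uniform over the uncertain family.

### 3.3 Eliminating the steady-state error without switching

The integral-like state in [1, Proposition 3] has a leakage term. At an equilibrium with $q_l=q_m=q_*$, that controller gives $u=0$, so it cannot balance a constant motor load.

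We instead integrate the link error into the set point $w$ of (5), and suspend the integration while the links are moving appreciably. Slow integral action is classical [18], and updating a set point once a flexible arm has settled is the idea of [19]. Lemma 2 makes the following smooth version global without any damping.

Let $\sigma(y):=y/\sqrt{1+|y|^2}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Consider

$$
\dot\xi=q_l-\xi,\qquad\dot\eta=-\eta+|q_l-\xi|^2,\qquad\dot w=-k_I\,\chi(\eta/\gamma)\,\sigma(q_l-q_*).\tag{15}
$$

**Proposition 3.** *Assume A3 and A4, and consider (1) in closed loop with (5) and (15). Then:*

*(i) $u\in\operatorname{int}\mathcal U$, and the $(x,x_c)$ subsystem is pH with port variables $(\dot w,u)$.*

*(ii) There are $\beta_0\ge0$, $\gamma_0>0$ and, for each $\beta>\beta_0$, a number $\bar k_I>0$ with the following property. For $0<\gamma\le\gamma_0$, $0<k_I\le\bar k_I$ and every $\theta\in\Theta$, the closed loop has a globally asymptotically and locally exponentially stable equilibrium, at which $x=x_*$. If $V=0$, one can take $\beta_0=0$.*

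*Proof.* Item (i) follows from Proposition 1. Solutions exist for all time by (4), (5) and (15). We prove (ii) in three steps.

*Step 1: constant $w$.* The equilibria of (1), (5) are $x=X(r)$, $x_c=h(r)/\beta$, where $r$ solves

$$
w=\Omega(r):=r+K_s^{-1}g(r)+\beta^{-1}\psi(r),\qquad\psi_i:=h_i+\operatorname{artanh}(h_i/\bar u_i).
$$

By A3, $\psi$ is smooth and periodic. The Jacobian of $K_s\Omega$ is $K_s+\nabla^2V+O(1/\beta)$, and the last term vanishes if $V=0$. By A4, for $\beta$ larger than some $\beta_0$, its symmetric part is at least $\kappa I$ with $\kappa>0$. Thus $\Omega$ is a bi-Lipschitz diffeomorphism of $\mathbb R^n$, and

$$
(r-q_*)^\top K_s\big(\Omega(r)-\Omega(q_*)\big)\ge\kappa|r-q_*|^2.\tag{16}
$$

Let $r_w:=\Omega^{-1}(w)$, and note that $r_w-w$ is periodic. For constant $w$, the state $y:=(x,x_c,\xi,\eta)$ has the unique equilibrium

$$
Y(w):=\big(X(r_w),\ h(r_w)/\beta,\ r_w,\ 0\big).
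$$

Its $(x,x_c)$ part is the only critical point of $H_w$, hence its global minimum. A vector in the kernel of the Hessian solves the linearized equilibrium equations, which reduce to $\Omega'(r_w)\delta q_l=0$. So the Hessian is positive definite.

The invariance argument of Proposition 1 applies also to the linearization of (1), (5), and shows that it is Hurwitz. The variables $\xi,\eta$ are outputs of stable filters in cascade. Therefore $Y(w)$ is globally asymptotically and locally exponentially stable.

Put $\tilde y:=y-Y(w)$. In the full closed loop,

$$
\dot{\tilde y}=F(\tilde y,w)-Y'(w)\dot w,
$$

where $F$ and $Y'$ are periodic in $w$. Let $\phi(t,\tilde y,w)$ be the flow of $F$ for constant $w$. By compactness, the local exponential estimate is uniform in $(w,\theta)$. So is the time needed to reach its domain from a given ball. Hence, for every $R$, there is $T>0$ such that

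$$
|\phi(T,\tilde y,w)|^2\le\tfrac12|\tilde y|^2\qquad\text{for }|\tilde y|\le R\text{ and all }w,\theta.\tag{17}
$$

*Step 2: an ultimate bound.* Choose $\varepsilon>0$ with $|h_i|\le\bar u_i-2\varepsilon$ everywhere. Let $\gamma_1$ be given by Lemma 2 for this $\varepsilon$, and put $\gamma_0:=\gamma_1/24$. Assume $\gamma\le\gamma_0$ and $k_I\le1$. For $t\ge1$,

$$
\eta(t)\ge e^{-t}\eta(0)+e^{-1}\int_{t-1}^t|q_l-\xi|^2 .
$$

Consider a sufficiently large $t$ at which $\dot w\ne0$. Then $\eta(t)<\gamma$, so the integral is at most $6\gamma$. Since $\dot\xi=q_l-\xi$, we have $|\xi(t')-\xi(t)|\le\sqrt{6\gamma}$ for $t'\in[t-1,t]$. Therefore

$$
\int_{t-1}^t|q_l(t')-\xi(t)|^2dt'\le24\gamma\le\gamma_1 .
$$

By Lemma 2, $p$ and $q_m-q_l$ are bounded on this interval. Moreover, the mean of each $u_i$ has modulus at most $\bar u_i-\varepsilon$. At an instant where $u_i$ equals its mean, $z_i$ is therefore bounded.

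By (5), $|x_c|\le|\bar u|/\beta+1$ for large times. So $\dot z=\dot q_m-\dot w+\dot x_c$ is bounded on the interval, and hence so is $z(t)$. All these bounds are independent of the solution and of $\theta,\gamma,k_I$.

By (7), there is thus a constant $W_0$ such that, for large $t$, $W\ge W_0$ implies $\dot w=0$, and hence $\dot W\le0$ by (6). Enlarge $W_0$ so that it exceeds the values of $W$ at all the equilibria $Y(w)$.

The inequality $W>W_0$ cannot persist forever, since $w$ would become constant and $y$ would converge to $Y(w)$. So $W\le W_0$ from some time on. This bounds $p$, $x_c$, $q_l-w$ and $q_m-w$. By (15), it also gives ultimate bounds for $q_l-\xi$ and $\eta$. We conclude that every solution eventually remains in $|\tilde y|\le R$, where $R$ is independent of the solution and of $\theta,\gamma,k_I$.

*Step 3: convergence.* For this $R$, take $T$ from (17) and define

$$
L(\tilde y,w):=\int_0^T|\phi(t,\tilde y,w)|^2dt .
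$$

This function is smooth and periodic in $w$. On $|\tilde y|\le R$ it satisfies

$$
c^{-1}|\tilde y|^2\le L\le c|\tilde y|^2,\qquad|\nabla_{\tilde y}L|+|\nabla_wL|\le c|\tilde y|,
$$

$$
F^\top\nabla_{\tilde y}L=|\phi(T,\tilde y,w)|^2-|\tilde y|^2\le-\tfrac12|\tilde y|^2 .
$$

Let $\tilde w:=w-\Omega(q_*)$, $U:=\big(1+|\tilde w|_{K_s}^2\big)^{1/2}-1$ and $\sigma_w:=\sigma(r_w-q_*)$. Since $\Omega$ is bi-Lipschitz, (16) gives

$$
|\nabla U|\le c|\sigma_w|,\qquad\sigma_w^\top\nabla U\ge\kappa_1|\sigma_w|^2
$$

for some $\kappa_1>0$. Also $|\sigma(q_l-q_*)-\sigma_w|\le|\tilde y|$, because $\sigma$ is 1-Lipschitz. Writing $\chi$ for $\chi(\eta/\gamma)$, we obtain on $|\tilde y|\le R$

$$
\begin{aligned}
\dot L+\dot U&\le-\tfrac12|\tilde y|^2+k_I\chi\big(c|\tilde y|^2+c|\tilde y||\sigma_w|-\kappa_1|\sigma_w|^2\big)\\
&\le-\tfrac14|\tilde y|^2-\tfrac12k_I\kappa_1\chi|\sigma_w|^2 .
\end{aligned}
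$$

The last step follows from Young's inequality for $k_I\le\bar k_I$, with $\bar k_I$ small.

Since $\chi=1$ when $\tilde y=0$, this bound is negative definite in $(\tilde y,\tilde w)$. Near the origin it is at most a negative multiple of $L+U$, which proves local exponential stability. By Step 2, the inequality eventually holds along every solution. Since $U$ is radially unbounded, every solution is bounded and converges to $(\tilde y,\tilde w)=0$. There $r_w=q_*$, so $x=x_*$. $\square$

**Remark 4.** For horizontal robots such as that of [1], $V=0$ and the only assumption in Proposition 3 is $|d_i|<\bar u_i$ for all $i$ and $\theta$. By Remark 1, the non-strict version of this inequality is necessary.

## 4 Conclusions and future work

When the net load and the torque at the target are strictly within the limits, open-loop reachability is the only obstacle to global stabilization of (1). Soft joints, zero damping, compact parameter uncertainty and the lack of velocity sensors add no further condition. If the motors can hold every pose with some margin, the controller is explicit and has four scalar parameters. If stiffness also dominates gravity, no switching is needed.

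The results have some limitations. The gain thresholds come from compactness arguments and are not computed. The plans in Proposition 2(ii) are shown to exist, but there may be very many of them. Unlike in [1], a physical pH structure is claimed only for the passive loop (5), not for the complete controllers. No experiments are reported.

Open directions include quantitative tuning rules, static friction, joint limits, and inertial coupling between motors and links.

## References

[1] T. Wesselink, P. Borja and J. M. A. Scherpen, "Saturated control without velocity measurements for planar robots with flexible joints," arXiv:1812.08257, 2018.

[2] M. W. Spong, "Modeling and control of elastic joint robots," *J. Dyn. Syst. Meas. Control*, vol. 109, 1987.

[3] P. Tomei, "A simple PD controller for robots with elastic joints," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[4] R. Kelly, R. Ortega, A. Ailon and A. Loría, "Global regulation of flexible joint robots using approximate differentiation," *IEEE Trans. Autom. Control*, vol. 39, 1994.

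[5] A. Loría, R. Kelly, R. Ortega and V. Santibáñez, "On global output feedback regulation of Euler–Lagrange systems with bounded inputs," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[6] P. Borja, C. Chan-Zheng and J. M. A. Scherpen, "Stabilization of physical systems via saturated controllers with only partial state measurements," arXiv:2109.08111, 2021.

[7] A. De Luca and F. Flacco, "Dynamic gravity cancellation and regulation control in robots with flexible transmissions: constant, nonlinear, and variable stiffness," Technical Report 11, DIS, Sapienza Università di Roma, 2010.

[8] A. Zavala-Río, M. Mendoza, V. Santibáñez and F. Reyes, "An output-feedback PID-type global regulator for robot manipulators with bounded inputs," *IFAC-PapersOnLine*, vol. 48, no. 19, pp. 87–93, 2015.

[9] J. Moyrón, J. Moreno-Valenzuela and J. Sandoval, "Nonlinear PID-type control of flexible joint robots by using motor position measurements is globally asymptotically stable," *IEEE Trans. Autom. Control*, vol. 68, pp. 3648–3655, 2023.

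[10] J. Moyrón et al., "Global regulation of flexible joint robots with input saturation by nonlinear I-PID-type control," *IEEE Trans. Control Syst. Technol.*, 2024.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[12] C. Prieur and A. R. Teel, "Uniting local and global output feedback controllers," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[13] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[14] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[15] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[16] E. D. Sontag, "Conditions for abstract nonlinear regulation," *Information and Control*, vol. 51, 1981.

[17] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

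[18] C. A. Desoer and C.-A. Lin, "Tracking and disturbance rejection of MIMO nonlinear systems with PI controller," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[19] A. De Luca and S. Panzieri, "An iterative scheme for learning gravity compensation in flexible robot arms," *Automatica*, vol. 30, pp. 993–1002, 1994.
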